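# Thin Quiver Representations and the Cost of the Fast Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armenta and Jodoin described a neural network as a thin quiver representation, on which a change of basis at the hidden vertices acts without changing the function computed. We use this description to decide whether the classical multiplication counts of the fast Fourier transform (FFT) of length $N=2^k$ are optimal for its own flow graph. They are not.

Over an arbitrary field with enough roots of unity, we lower the leading term of the number of multiplications from $\frac12N\log N$ to $\frac{15}{32}N\log N$. Over the complex numbers, we lower that of the number of non-trivial twiddle factors from the split-radix value $\frac13N\log N$ to $\frac9{28}N\log N$. The additions are unchanged, and the savings begin by $N=64$ and $N=256$ respectively.

If the graph may also be modified, we compute the complex transform with $\frac{269}{72}N\log N+O(N)$ real operations. This improves the constant $\frac{15}4$ of Alman and Rao.

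## 1. Introduction

Let $\mathbb K$ be a field containing a primitive $N$-th root of unity $\omega_N$, where $N=2^k$. We write $\omega_n=\omega_N^{N/n}$ and $i=\omega_4$, and all logarithms are in base 2. The discrete Fourier transform of $x\in\mathbb K^N$ is
$$\hat x_y=\sum_{j=0}^{N-1}\omega_N^{jy}x_j .$$
The algorithm of Cooley and Tukey (1965) computes it with a network of $k$ stages, each made of $N/2$ *butterflies* $(u,v)\mapsto(u+v,u-v)$. The wires between butterflies multiply by constants, called *twiddle factors*.

The graph fixes the additions, but many assignments of constants give the same transform. This raises the following questions.

(i) Over a general field, the radix-2, radix-4 and split-radix assignments all use exactly $\frac12N\log N-N+1$ multiplications. Can any assignment use fewer?

(ii) Over $\mathbb C$, multiplication by $\pm1$ and $\pm i$ is free, and split radix needs $\frac13N\log N+O(N)$ other twiddle factors. Is $\frac13$ optimal?

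(iii) Can the constant $\frac{15}{4}$ in the total number of real operations be lowered?

Two observations bring these questions within reach of quiver representations.

1. An FFT is a thin quiver representation together with butterflies, and butterflies commute with a change of basis.
2. After a spanning forest has been normalized, each further multiplication saved corresponds to a cycle along which the weights cancel.

Our contributions are the following.

1. We express the least number of multiplications on the Cooley–Tukey graph in terms of its cycles (Corollary 4.4).
2. We answer (i), with the constant $\frac{15}{32}$ (Theorem 5.3).
3. We answer (ii), with the constant $\frac9{28}$ (Theorem 6.3).
4. We answer (iii), with the constant $\frac{269}{72}=3.7361\ldots$ (Theorem 7.4).

We do not determine the optimal constants.

## 2. Previous work

Split radix is due to Yavne (1968) and to Duhamel and Hollmann (1984). Duhamel and Vetterli (1990) survey the classical counts. The transform can be computed with only $O(N)$ non-rational multiplications (Heideman and Burrus, 1986), but those algorithms use more additions. Questions (i) and (ii) allow no extra addition.

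Haynal and Haynal (2011) posed the problem of finding the cheapest valid assignment of twiddle factors on a fixed FFT graph. With a satisfiability solver they found assignments of roots of unity, for $N=256$ and $N=512$, that use fewer real operations than split radix. Theirs is the closest work to Sections 4–6. Their instances may already contain local savings like ours, and we claim no priority at those two sizes over $\mathbb C$. We know of no earlier improvement of the constants $\frac12$ and $\frac13$ on this graph.

Rescaling is also an established way of saving real operations. Van Buskirk lowered the split-radix constant from $4$ to $\frac{34}9$ with real scale factors (Lundy and Van Buskirk, 2007; Johnson and Frigo, 2007; Bernstein, 2007). Zheng, Li and Li (2014) made further savings with complex scale factors, and Sergeev (2017) obtained $3.76875$. The best constant known to us is the $\frac{15}4$ of Alman and Rao (2023). Section 7 uses Van Buskirk's scale factors and two ideas of Alman and Rao: postponing certain butterflies, and a 23-operation Hadamard transform of size 8. Our contribution there is a more economical way of combining them.

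Our framework comes from Armenta and Jodoin (2020). They proved that a change of basis preserves the function of a network. They also showed, by normalizing the weights on a forest, that the associated moduli space has dimension equal to the number of edges minus the number of hidden vertices. The same operation is called switching in the theory of gain graphs (Zaslavsky, 1989), from which we take the word *balanced*.

## 3. Preliminaries of Quiver Representations

Let $Q$ be a finite quiver without oriented cycles, with edge set $\mathcal E$ and source and target maps $s,t$. Its sources are *inputs* and its sinks are *outputs*. The remaining vertices form the set $\widetilde{\mathcal V}$ of *hidden* vertices.

**Definition 3.1.** A **thin representation** $W$ of $Q$ assigns a weight $W_\epsilon\in\mathbb K^*$ to each edge. A **change of basis** assigns $\tau_v\in\mathbb K^*$ to each vertex, with $\tau_v=1$ at inputs and outputs. It acts by
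$$(\tau\cdot W)_\epsilon=W_\epsilon\,\tau_{t(\epsilon)}/\tau_{s(\epsilon)} .$$
The orbit of $W$ is its **isomorphism class**.

Let $\overline Q$ be the connected graph obtained by gluing all inputs and outputs into one vertex, the *root*. Cycles of $\overline Q$ may traverse edges in either direction. Fix a subgroup $T\le\mathbb K^*$ of weights that cost nothing.

**Definition 3.2.** The **holonomy** of a cycle is the product of the weights of its forward edges, divided by the product of the weights of its backward edges. A set $H\subseteq\mathcal E$ is **$T$-balanced** if every cycle in $H$ has holonomy in $T$. We write $b(H)$ for the dimension of the cycle space of $H$ in $\overline Q$.

Holonomies are invariant under change of basis.

**Lemma 3.3.** *In the isomorphism class of $W$, the least number of weights outside $T$ is*
$$\#\mathcal E-\#\widetilde{\mathcal V}-\max\{b(H):H\text{ is }T\text{-balanced}\}.$$

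**Proof.** Let $H$ be balanced. Add edges between distinct components until it is connected and spanning. This creates no cycle, and the enlarged set has $\#\widetilde{\mathcal V}+b(H)$ edges. Choose a spanning tree in it, and define $\tau$ outward from the root so that all tree weights become 1. The weight of every other edge of the enlarged set is then the holonomy of its fundamental cycle, so it lies in $T$.

Conversely, for any member of the class, the edges with weights in $T$ form a balanced set $H$. It has at most $\#\widetilde{\mathcal V}+b(H)$ elements. ∎

## 4. Fast Fourier Transforms

**Definition 4.1.** The **butterfly quiver** $Q_k$ has $N$ inputs and $N$ outputs. For $1\le s\le k$, its hidden vertices of **stage** $s$ are the binary strings of length $k$ with position $s$ replaced by $*$.

For each $0\le s\le k$ and $b\in\{0,1\}^k$ there is an edge $(s,b)$ of **level** $s$. It goes from $b$ with position $s$ starred to $b$ with position $s+1$ starred. For $s=0$ its source is the input $\sum_pb_p2^{k-p}$, and for $s=k$ its target is the output $\sum_pb_p2^{p-1}$.

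A thin representation of $Q_k$ computes as follows. Each edge multiplies by its weight. A vertex of stage $s$ receives $u_0,u_1$ along its incoming edges with $b_s=0,1$. It sends $u_0+u_1$ and $u_0-u_1$ along its outgoing edges with $b_s=0,1$.

**Definition 4.2.** An **FFT of length $N$** is a thin representation of $Q_k$ that computes $x\mapsto\hat x$.

Iterating the identity
$$\hat x_{2y+r}=\sum_{j<N/2}\omega_{N/2}^{jy}\,\omega_N^{jr}\big(x_j+(-1)^rx_{j+N/2}\big)$$
gives the *radix-2 FFT* $W$. Its weights are
$$W_{(0,b)}=1,\qquad W_{(s,b)}=\prod_{p>s}\omega_{2^{p-s+1}}^{\,b_sb_p}\quad(s\ge1).\tag{1}$$

**Theorem 4.3.** *The FFTs of length $N$ are exactly the members of the isomorphism class of $W$.*

**Proof.** There is exactly one path from each input to each output. The corresponding matrix entry is the product of the weights on this path, times a sign that depends only on the path. A change of basis preserves these products.

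Conversely, let $V$ be an FFT. The ratios $V_\epsilon/W_\epsilon$ have product 1 along every input-output path. Define $\tau_v$ as their product along a path from an input to $v$. Two such paths give the same value, since both can be extended by one path from $v$ to an output. Then $\tau$ is a change of basis and $V=\tau\cdot W$. ∎

Every edge lies on an input-output path, so excluding zero weights loses no FFT.

Fix all the bits outside $l$ consecutive positions, and call them the *context*. The vertices with this context and a star in one of the $l$ positions span a **window** of length $l$. Number its positions and stages $1,\dots,l$.

By (1), the context multiplies the edges of level $p$ in the window by $c_p^{\,b_p}$, for some constant $c_p$. This factor is of the form $\tau_{t(\epsilon)}/\tau_{s(\epsilon)}$: take $\tau=c_p^{\,b_p}$ at stages after $p$, and $\tau=1$ at the others. Hence **the context can be ignored when computing holonomies inside a window**.

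### 4.1 Consequences

Let $M_2(N)$ be the least number of weights outside $\{\pm1\}$ in an FFT of length $N$. Let $M_4(N)$ be the least number outside $\{\pm1,\pm i\}$.

**Consequence 1.** The quiver $Q_k$ has $(k+1)N$ edges and $kN/2$ hidden vertices. Lemma 3.3 and Theorem 4.3 give the following.

**Corollary 4.4.** *Each of $M_2(N)$ and $M_4(N)$ equals $\frac12kN+N-\max b(H)$, where $H$ ranges over the balanced sets for the corresponding group.*

Let $H_0$ consist of the edges $(s,b)$ for which $b_1\cdots b_s$ or $b_{s+1}\cdots b_k$ contains no 1. By (1), all its weights are 1. It is connected, contains the root, and has
$$\sum_{s=0}^k(2^s+2^{k-s}-1)=4N-k-3$$
edges. Its hidden vertices are those with no 1 on at least one side of the star, and there are $2N-k-2$ of them. Thus $b(H_0)=2N-1$.

The set $H_0$ therefore gives exactly the classical count $\frac12kN-N+1$. To improve it we need balanced cycles in the interior of the graph.

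**Consequence 2.** Unbalanced cycles show that the order $N\log N$ cannot be improved on this graph.

**Corollary 4.5.** *For $k\ge3$, we have $M_2(N)\ge\frac5{16}(k-2)N$ and $M_4(N)\ge\frac18(k-2)N$.*

**Proof.** Consider a window of length 3, with bits $\alpha\beta\gamma$. Its eight edges of level 1 have weights $\omega_8^{\alpha(2\beta+\gamma)}$, and its eight edges of level 2 have weights $\omega_8^{2\beta\gamma}$. For each value of $\beta$, the eight edges with that value form a cycle of holonomy $\omega_8^{\pm1}$. So every FFT has at least two weights outside $\{\pm1,\pm i\}$ in the window.

The sixteen edges also split into four 4-cycles of holonomy $\pm i$, by fixing $\gamma$ at level 1 or $\alpha$ at level 2. Each contains a weight other than $\pm1$. If each contained only one, all sixteen weights would lie in $\{\pm1,\pm i\}$, which we have excluded. So there are at least five such weights.

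There are $(k-2)N/8$ windows of length 3, and each edge lies in at most two. ∎

## 5. Balanced Cycles over an Arbitrary Field

We first find one cycle of holonomy 1, and then place many disjoint copies of it. For a bit $a$, write $\bar a=1-a$.

**Definition 5.1.** In a window of length 4, and for bits $a,d,e,g$, let $C(a,d,e,g)$ be the following cycle on fourteen vertices. The arrows show the directions of the edges in $Q_k$.
$$a{*}0d\to a0{*}d\to a0g{*}\leftarrow a0{*}\bar d\leftarrow a{*}a\bar d\to a1{*}\bar d\to a1g{*}\leftarrow a1{*}d\leftarrow a{*}1d,$$
$$a{*}1d\leftarrow{*}e1d\to\bar a{*}1d\to\bar ad{*}d\leftarrow\bar a{*}0d\leftarrow{*}e0d\to a{*}0d.$$

**Lemma 5.2.** *The cycle $C(a,d,e,g)$ has holonomy 1.*

**Proof.** By (1), the edges of levels $1,2,3$ with bits $\alpha\beta\gamma\delta$ have as weights the powers of $\omega_{16}$ with exponents
$$\alpha(4\beta+2\gamma+\delta),\qquad\beta(4\gamma+2\delta),\qquad4\gamma\delta .$$
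The signed exponents along the first line add up to
$$0+4gd-4g\bar d-0+(4a+2\bar d)+4g\bar d-4gd-(4+2d)=4a-4d-2 .$$
Along the second line they add up to
$$(\bar a-a)(4e+2+d)+d(4+2d)-2d^2-(\bar a-a)(4e+d)=2-4a+4d .$$
The total is zero. ∎

**Theorem 5.3.** *Over every field with a primitive $N$-th root of unity,*
$$M_2(N)\le\tfrac12kN-N+1-G_k,\qquad G_k=\sum_{\substack{2\le s\le k-4\\ s\text{ even}}}(2^{s-1}-1)(2^{k-s-3}-1).$$
*In particular, $M_2(N)\le\frac{15}{32}N\log N+O(N)$.*

**Proof.** For each even $s$ with $2\le s\le k-4$, take every window on the positions $s,\dots,s+3$ whose context has a 1 on the left and a 1 on the right. There are $G_k$ such windows, and none contains a vertex of $H_0$. In each of them place the cycle with parameters
$$a=b_{s+5},\qquad d=\bar b_{s-2},\qquad e=b_{s-4},\qquad g=\bar b_{s+7},$$
where $b_p=0$ for $p\notin\{1,\dots,k\}$. These parameters depend only on the context.

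We claim that the cycles are vertex-disjoint. Distinct windows with the same $s$ are disjoint, and so are windows whose starting positions differ by at least 4. Suppose that a vertex $b$ lies both on a cycle starting at $s$ and on one starting at $s+2$. The parameters of the second cycle include
$$a'=b_{s+7},\qquad d'=\bar b_s,\qquad e'=b_{s-2}.$$
The vertex has stage $s+2$ or $s+3$.

- *Stage $s+2$.* In the second window the vertex is ${*}e'0d'$ or ${*}e'1d'$. So $b_{s+3}=b_{s-2}$ and $b_{s+5}=\bar b_s$. The latter says that $b_s=\bar a$, so in the first window the vertex is $\bar ad{*}d$. This gives $b_{s+3}=d=\bar b_{s-2}$, a contradiction.
- *Stage $s+3$.* In the first window the vertex is $a0g{*}$ or $a1g{*}$. So $b_{s+2}=\bar b_{s+7}$ and $b_s=b_{s+5}$. The latter says that $b_{s+5}=\bar d'$, so in the second window the vertex is $a'{*}a'\bar d'$. This gives $b_{s+2}=a'=b_{s+7}$, a contradiction.

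Let $H$ be the union of $H_0$ and these cycles. Every cycle of $H$ either lies in $H_0$ or is one of those just placed. By Lemma 5.2, $H$ is balanced, and $b(H)=2N-1+G_k$. Corollary 4.4 gives the first bound.

The summands of $G_k$ are $2^{k-4}-2^{s-1}-2^{k-s-3}+1$, so $G_k=kN/32-O(N)$. ∎

### 5.1 Consequences

**Consequence 1.** The classical count fails to be optimal for every $N\ge64$.

| $N$ | 64 | 256 | 1024 |
|---|---|---|---|
| Classical count | 129 | 769 | 4097 |
| Theorem 5.3 | 128 | 755 | 3986 |

**Consequence 2.** The theorem applies to number-theoretic transforms over finite fields, where multiplication by $i$ is in general as costly as any other. The new weights are powers of $\omega_N$. They are found by one traversal of the spanning tree in Lemma 3.3.

## 6. Complex Twiddle Factors

In this section a weight is *non-trivial* if it lies outside $\{\pm1,\pm i\}$. We use the recursive structure of $Q_k$. Its first two stages consist of copies of $Q_2$, each of which computes a transform of length 4 with trivial weights. The remaining stages form four copies of $Q_{k-2}$, one for each residue of the output index modulo 4.

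Split radix obtains the even outputs as the transform of $(x_j+x_{j+N/2})_j$. With $d_j=x_j-x_{j+N/2}$, it obtains the odd outputs from
$$\hat x_{4y+r}=\sum_{j<N/4}\omega_{N/4}^{jy}\,\omega_N^{jr}\,(d_j+i^rd_{j+N/4}),\qquad r=1,3.\tag{2}$$
Its number $P(N)$ of non-trivial weights satisfies $P(1)=P(2)=0$ and
$$P(N)=P(N/2)+2P(N/4)+N/2-2 .$$
Hence $P(N)=\frac13N\log N+O(N)$.

**Definition 6.1.** Let $\sigma_j$ be the weight of the edge leaving input $j$. An FFT of length $n$ is **regular** if $\sigma_0=1$, and $\sigma_j=\sigma_{j'}$ whenever $4j\equiv4j'\pmod n$. Let $R(n)$ be the least number of non-trivial weights in a regular FFT, not counting the input edges.

Split radix has all $\sigma_j=1$, so $R(n)\le P(n)$.

**Lemma 6.2.** *For every power of two $m$,*
$$R(16m)\le R(4m)+12R(m)+18m-10 .$$

**Proof.** Put $n=16m$. Take optimal regular FFTs of lengths $4m$ and $m$, with input weights $\sigma'$ and $\sigma''$. For $0\le j<m$ and $0\le a,b\le3$, set
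$$u_{ab}(j)=\sum_{q=0}^3i^{qb}x_{j+am+4qm}.$$
Then, for $0\le c\le3$,
$$\hat x_{4y}=\sum_{j,a}\omega_{4m}^{(j+am)y}u_{a0}(j),\qquad
\hat x_{16y+4c+b}=\sum_j\omega_m^{jy}\,\omega_n^{j(4c+b)}\sum_ai^{ac}\,\omega_{16}^{ab}\,u_{ab}(j).\tag{3}$$

For each $j$ we will choose non-zero scalars $\lambda_0,\dots,\lambda_3$ and $\kappa_0,\dots,\kappa_3$, with $\kappa_0=\sigma'_j$. Give the input $j+am+4qm$ the weight $\lambda_a$, so that the first two stages produce $\lambda_au_{ab}(j)$. Give the edge carrying this value the weight
$$\omega_{16}^{ab}\,\kappa_b/\lambda_a.\tag{4}$$

For $b=0$, this edge delivers $\sigma'_{j+am}u_{a0}(j)$, by regularity. We use it as the input edge of the FFT of length $4m$.

For $b\ne0$, the next two stages compute $\kappa_b$ times the inner sums in (3). We give their outgoing edges the weights
$$\omega_n^{j(4c+b)}\sigma''_j/\kappa_b,\tag{5}$$
and use them as the input edges of twelve FFTs of length $m$. By (3), the result is an FFT of length $n$.

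For $j=0$, take all $\lambda_a$ and $\kappa_b$ equal to 1. Then eight of the weights (4) are non-trivial, and the twelve weights (5) equal 1.

For $j\ne0$, take
$$\lambda_a=\sigma'_j\,\omega_{16}^{-\alpha_a},\qquad\kappa_b=\sigma'_j\,\omega_{16}^{\beta_b},\qquad\alpha=(0,3,0,1),\quad\beta=(0,0,0,2).$$
The weight (4) becomes $\omega_{16}^{ab+\alpha_a+\beta_b}$, and
$$(ab+\alpha_a+\beta_b)_{a,b}\equiv\begin{pmatrix}0&0&0&2\\3&0&1&0\\0&2&0&0\\1&0&3&0\end{pmatrix}\pmod 4 .$$
Only six of these weights are non-trivial. Together with (5), this makes at most 18.

The new FFT is regular. Besides those inside the smaller FFTs, it has at most $8+18(m-1)$ non-trivial weights off its input edges. ∎

**Theorem 6.3.** *We have $M_4(N)\le\frac9{28}N\log N+N$. Moreover, $M_4(N)<P(N)$ for every $N\ge256$.*

**Proof.** For $n=1,2,4,8$ we have $R(n)\le P(n)=0,0,0,2$. Also,
$$16m\log(16m)-4m\log(4m)-12m\log m=56m .$$
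Since $\frac9{28}\cdot56=18$, Lemma 6.2 gives $R(n)\le\frac9{28}n\log n$ by induction. The input edges add at most $N$ non-trivial weights.

For the second statement, use regular FFTs for the two transforms of length $N/4$ in (2). Their input edges then carry $\omega_N^{jr}\sigma_j$, which equals 1 for $j=0$. Thus
$$M_4(N)\le M_4(N/2)+2R(N/4)+N/2-2.\tag{6}$$
Lemma 6.2 gives $R(64)\le P(16)+62=70$, whereas $P(64)=72$. Comparing (6) with the recurrence for $P$ gives strict inequality at $N=256$, and then at every larger $N$. ∎

### 6.1 Consequences

**Consequence 1.** Split radix is not optimal on its own graph, even in the leading term. Lemma 6.2 and (6) give these values.

| $N$ | 256 | 512 | 1024 |
|---|---|---|---|
| Split radix | 456 | 1082 | 2504 |
| This section | 452 | 1074 | 2472 |

**Consequence 2.** If the recursion is started from split radix, all the weights are roots of unity. Each stage is then $\sqrt2$ times a unitary map, as in the classical algorithms.

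## 7. Real Operations

We now take $\mathbb K=\mathbb C$ and allow arbitrary straight-line programs. Each real addition, subtraction or multiplication by a constant costs 1, so a butterfly costs 4. As usual, sign changes are free. They can be carried forward to the outputs, where they cost at most $2N$.

Van Buskirk's change of basis leaves some edges with real weights different from 1. Such an edge can absorb a further real factor at no cost. We use this to supply the factors of 2 that the Hadamard program of Alman and Rao requires.

For $|w|=1$, put $\nu(w)=\max(|\operatorname{Re}w|,|\operatorname{Im}w|)$. The number $w/\nu(w)$ has real or imaginary part $\pm1$, so multiplying by it costs 4. Following Van Buskirk, set $\sigma^{(n)}_j=1$ for $n\le4$, and for $n\ge8$ set
$$\sigma_j^{(n)}=\nu(\omega_n^J)\,\sigma_J^{(n/4)},\qquad J=j\bmod n/4 .$$

**Definition 7.1.** The **task $(h,n)$** receives the $2^h$ vectors $(\sigma^{(n)}_jx^c_j)_{j<n}$, for $c\in\{0,1\}^h$. It returns the *Hadamard combinations*
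$$\sum_c(-1)^{u\cdot c}\,\hat x^c,\qquad u\in\{0,1\}^h .$$
Costs are counted **per vector**, that is, divided by $2^h$. A program for the task is **standard** if it begins with butterflies on the entries $j$ and $j+n/2$ of each vector, and never uses its inputs again.

The next lemma is a form of the postponement used by Alman and Rao.

**Lemma 7.2.** *Let $\ell\ge2$ be a power of two. Suppose that the numbers $\sigma_J^{(4\ell)}d^c_J$ are given, for $J<2\ell$ and $c\in\{0,1\}^h$. The Hadamard combinations of*
$$z^c_r=\sum_{J<2\ell}\omega_{4\ell}^{Jr}d^c_J\qquad(r\text{ odd})$$
*can be obtained with $8\ell$ operations per vector, followed by the task $(h+1,\ell)$. Each entry passed to that task is a real-linear function of two of the given real numbers, and these pairs are disjoint.*

**Proof.** Omit $c$ from the notation. For $J<\ell$, put
$$f_J=\operatorname{Re}d_J+i\operatorname{Re}d_{J+\ell},\qquad g_J=i\,(\operatorname{Im}d_J+i\operatorname{Im}d_{J+\ell}).$$
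Then $f_J+g_J=d_J+id_{J+\ell}$ and $f_J-g_J=\overline{d_J}+i\,\overline{d_{J+\ell}}$. Let $U$ and $V$ be the transforms of length $\ell$ of $(\omega_{4\ell}^Jf_J)_J$ and $(\omega_{4\ell}^Jg_J)_J$. It follows that
$$z_{4y+1}=U_y+V_y,\qquad z_{-4y-1}=\overline{U_y-V_y}.$$

Since $\sigma^{(4\ell)}$ has period $\ell$, the numbers $\sigma_J^{(4\ell)}f_J$ and $\sigma_J^{(4\ell)}g_J$ are available at no cost. Multiply each by $\omega_{4\ell}^J/\nu(\omega_{4\ell}^J)$. This costs $8\ell$ and produces the two vectors to be transformed, scaled by $\sigma^{(\ell)}$.

The choice between $f$ and $g$ is the additional bit in the task $(h+1,\ell)$. Hadamard combinations have real coefficients, so they commute with the final conjugation. ∎

**Lemma 7.3.** *Let $h\ge2$ and $n\ge2$, and suppose that the task $(h-2,n)$ has a standard program of cost $T$. Then the task $(h,n)$ can be performed at cost $T+\frac{15}4n$, provided that a prescribed set of its input entries is supplied multiplied by 2.*

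**Proof.** Form the Hadamard combinations over the first two bits of $c$, and then run four copies of the standard program. These combinations, together with the opening butterflies, amount to Hadamard transforms of size 8 on disjoint groups of complex entries.

When seven entries of each group are supplied doubled, each such transform takes $2\cdot23=46$ operations (Appendix A). It replaces four opening butterflies, which cost 16. The extra cost is 30 per eight entries, or $\frac{15}4n$ per vector. ∎

**Theorem 7.4.** *The complex Fourier transform of length $N=2^k$ can be computed with $\frac{269}{72}N\log N+O(N)$ real operations.*

**Proof.** We construct standard programs for all tasks $(h,n)$ with $n\ge2$, and denote their costs by $T_h(n)$. For $n\in\{2,4,8\}$, apply the opening butterflies, remove the scale, finish the transforms, and form the combinations with butterflies. This gives $T_h(n)\le(2h+O(1))n$.

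Put $h^-=h-2$ if $h\ge2$, and $h^-=h$ otherwise. If input entries can be doubled for free, Lemma 7.3 performs the task $(h,n)$ at cost
$$T'_h(n)=T_{h^-}(n)+\tfrac{15}8(h-h^-)\,n .$$

Let $n=8m\ge16$, and recall that $\sigma^{(n)}$ has period $2m$. The program has five steps.

1. Apply the opening butterflies, at cost $16m$.
2. Apply Lemma 7.2 with $\ell=2m$ to the differences. This gives the odd outputs, at cost $16m+2T_{h+1}(2m)$.
3. Apply butterflies to the sums with indices $j$ and $j+2m$, at cost $8m$. Multiply each of the $8m$ resulting real numbers by a real constant, at cost $8m$. The constants give the new sums the scale $\sigma^{(2m)}$ and the new differences the scale $\sigma^{(4m)}$.
4. Perform the task $(h,2m)$ on the new sums. This gives the outputs with index divisible by 4.
5. Apply Lemma 7.2 with $\ell=m$ to the new differences. This gives the remaining outputs, using $8m$ operations and the task $(h+1,m)$.

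Any entries passed to the tasks in steps 4 and 5 can be doubled for free, by doubling constants in step 3. For step 5 this uses the last sentence of Lemma 7.2. Hence
$$T_h(8m)=56m+2T_{h+1}(2m)+T'_h(2m)+2T'_{h+1}(m).\tag{7}$$

Define $E_h(n)$ by
$$T_h(n)=n\left(\tfrac{269}{72}\log n+\tfrac{15}8h+E_h(n)\right).$$
Then $T'_h(n)$ has the same form, with $E_{h^-}$ in place of $E_h$. Substitute into (7), and use
$$8m\log(8m)-6m\log(2m)-2m\log m=18m,\qquad18\cdot\tfrac{269}{72}=56+6\cdot\tfrac{15}8 .$$
All the other terms cancel, leaving
$$E_h(8m)=\tfrac12E_{h+1}(2m)+\tfrac14E_{h^-}(2m)+\tfrac14E_{(h+1)^-}(m).\tag{8}$$
In the base cases, $E_h(n)\le h/8+O(1)$.

It remains to bound $E_0$ from above. Let $\gamma=6/5$, so that $\frac12\gamma+\frac14\gamma^{-2}+\frac14\gamma^{-1}<0.99$. Choose $\varepsilon>0$ with $0.99\cdot8^\varepsilon\le1$, and choose $K$ with $K(4^\varepsilon-1)\ge8^\varepsilon\gamma^2$. We claim that
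$$E_h(n)\le A+B(\gamma^h-K)\,n^{-\varepsilon}$$
for suitable constants $A,B>0$. This holds in the base cases, for all $h$, if first $B$ and then $A$ is taken large enough.

For $n\ge16$, induction bounds the right side of (8) by $A+Bn^{-\varepsilon}\theta$, where
$$\theta=\begin{cases}0.99\cdot8^\varepsilon\gamma^h-4^\varepsilon K,&h\ge2,\\ 8^\varepsilon\gamma^2-4^\varepsilon K,&h\le1.\end{cases}$$
In both cases $\theta\le\gamma^h-K$, which proves the claim.

Thus $E_0(N)$ is bounded above. Scaling the input by $\sigma^{(N)}$ takes $2N$ further operations. ∎

### 7.1 Consequences

**Consequence 1.** Suppose that a postponed layer of butterflies costs $p$ operations per complex entry. The recursion above then has leading constant $(56+6p)/18$. Ordinary butterflies have $p=2$, which gives $\frac{34}9$. Alman and Rao group three postponed layers, so that $p=\frac{23}{12}$ and the constant is $\frac{15}4$. We obtain the same saving from two postponed layers and one ordinary layer, so that $p=\frac{15}8$.

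**Remark 7.5.** Theorem 7.4 concerns a leading constant. It claims no gain at practical lengths, and any circuit of size $o(N\log N)$ would eventually overtake it. Such a circuit would not affect Theorems 5.3 and 6.3, by Corollary 4.5.

## 8. Conclusion and future works

The FFTs on the Cooley–Tukey graph form one isomorphism class of thin representations, and their multiplication counts are governed by balanced cycles. The classical algorithms miss some of these cycles, and the loss appears in the leading term. Up to terms $o(1)$, we have proved
$$\frac5{16}\le\frac{M_2(N)}{N\log N}\le\frac{15}{32},\qquad\frac18\le\frac{M_4(N)}{N\log N}\le\frac9{28}.$$

Three questions remain.

- What are the optimal constants? Our improvements come from windows of length 4, and longer windows may give more.
- Is there a similar gain when all $2^t$-th roots of unity are free, for $t\ge3$?
- Can the cycles of Sections 5 and 6 be combined with the postponement of Section 7?

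## Appendix A. The Hadamard program of Alman and Rao

We include the program so that Lemma 7.3 can be checked here. Identify $0,\dots,7$ with $\{0,1\}^3$. We are given real numbers $z_0$ and $w_v=2z_v$ for $1\le v\le7$, and we want $y_u=\sum_v(-1)^{u\cdot v}z_v$. Compute
$$p=w_1+w_2,\quad q=w_3+w_7,\quad r=w_5+w_6,\quad t=\tfrac12(p+q+r+w_4),$$
$$y_0=z_0+t,\quad D=z_0-t,\quad D_3=D+w_3,\quad D_4=D+w_4,\quad D_7=D+w_7,$$
$$y_1=D_4+w_2+w_6,\quad y_2=D_4+w_1+w_5,\quad y_3=D_4+q,\quad y_4=D_3+p,$$
$$y_5=D_7+w_2+w_5,\quad y_6=D_7+w_1+w_6,\quad y_7=D_3+r .$$
These formulas are correct because, for $u\ne0$, $y_u$ equals $D$ plus the three $w_v$ with $u\cdot v$ even. They use 22 additions or subtractions and one multiplication.
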